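# Monitoring offsetting network changes from node degrees

Claude

*Autonomous unpublished manuscript*

**Abstract**

Large networks are often monitored through their node degrees. Increases and decreases in edge probabilities can then offset each other and leave every expected degree unchanged. We ask how quickly an arbitrary degree-based procedure can detect such a change. Consider Bernoulli networks with $N$ nodes and edge probabilities at most $\rho$, which undergo a change of normalized size $\kappa$ after $\tau\gtrsim N/\kappa^2$ periods. We show that the necessary and sufficient number of post-change degree sequences is of order
$$\min\Big\{\frac{N}{\kappa^2},\ \frac1{\kappa^4}\Big(1+\frac1{N\rho^2}+\frac{N^2}{\tau}\Big)\Big\}.$$
This holds for $1/N\le\rho\le N^{-1/4}$, and up to $\rho=1/3$ when the history is long. An online algorithm attains it up to logarithmic factors. In particular, a substantial rewiring of a dense network can be detected from a bounded number of new degree sequences, even if no single degree changes its distribution. We also determine, up to constants, the Fisher information of the degree sequence in every direction at any baseline with comparable edge probabilities.

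**Keywords:** Change point, network, degree sequence, minimax delay, Fisher information

## 1 Introduction

Chen, Okhrin and Wang (2021) monitor a dynamic network either through its edges or through its degrees. The second option reduces the dimension from order $N^2$ to $N$. Their simulations reveal its weakness, which they call the offsetting effect: shifts of opposite signs cancel in the degrees. When the cancellation is exact, their CUSUM matrix has mean zero and their delay bound is infinite.

Is this a weakness of the statistic or of the data? In a Gaussian model with fixed covariance, an exactly offsetting change is invisible in the degrees. For binary edges, however, the covariance of two degrees equals the variance of the edge between them. It is therefore meaningful to ask for the smallest delay achievable by *any* degree-based procedure.

Optimality theory for network changes has been developed for observed edges (Wang et al., 2021; Yu et al., 2021; Fan et al., 2025), possibly with missing links (Enikeeva and Klopp, 2021). Ghoshdastidar et al. (2020) give the corresponding two-sample rate. The use of covariances to recover edge parameters from aggregates goes back to Vardi (1996). The closest work on information in degrees is Tseng (2026), who studies estimation from one dense network with two communities and probabilities symmetric about $1/2$. That paper finds the order of the Hellinger distance caused by a label swap and computes the local information at $1/2$. Also related is the broken sample problem (Jiao et al., 2025), which tests independence against a known alternative from the two margins of a sample. To our knowledge, the optimal rate for detecting an unknown change from degree sequences has not been determined.

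The answer has two parts. When the history is no longer than the monitoring window, degrees require $N^2\rho$ times as many observations as edges, a factor of the order of the expected number of edges. A longer history can remove much of this loss. For a change of fixed size in a dense network, the required window falls from order $N$ to order one. The reason is that the degrees are underdispersed by an amount that measures the sum of the *squared* edge probabilities. A linear statistic can therefore detect changes in all directions at once.

The main difficulty is the lower bound. The likelihood is a weighted count of graphs with given degrees, and a normal approximation is unavailable when expected degrees are bounded. We use the switching operation familiar from graph enumeration (McKay and Wormald, 1991) to constrain the first two derivatives of every expectation. We then analyse random perturbations, in the spirit of Ingster and Suslina (2003), through the integration by parts of Stein (1986). No likelihood needs to be evaluated.

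Section 2 presents the model, the algorithm and its optimality. Section 3 compares degrees with edges, and Section 4 discusses what remains open. All proofs are in Section 5.

## 2 Online change detection via degree covariances

### 2.1 Description of the network

Let $\mathcal E$ be the set of unordered pairs of distinct nodes in $\{1,\dots,N\}$. Let $B$ be the incidence matrix, so that $(Bh)_i=\sum_{j\ne i}h_{ij}$ for $h\in\mathbb R^{\mathcal E}$ and $\|B\|_{\rm op}^2\le 2N$. Throughout,
$$N\ge36,\qquad 1/N\le\rho\le1/3,\qquad D:=N\rho .$$
The edge indicators $A_t\in\{0,1\}^{\mathcal E}$ are independent over pairs and over time. Their mean is $\mu^{(1)}$ for $t\le\tau$ and $\mu^{(2)}$ for $t>\tau$, where $\mu^{(1)},\mu^{(2)}\in[0,\rho]^{\mathcal E}$ are unknown. We know $\rho$ and observe only the degrees $X_t=BA_t$. Following Yu et al. (2021), we normalize the size of the change as
$$\kappa:=\|\mu^{(2)}-\mu^{(1)}\|/D\le 1 .$$

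The change is *offsetting* if $B\mu^{(1)}=B\mu^{(2)}$. For example, let $\mu^{(1)}/\rho$ and $\mu^{(2)}/\rho$ be the edge indicators of two regular graphs of equal degree. Every degree then keeps exactly the same binomial law.

We write $P_\mu$ for the law of one degree sequence, $\|\cdot\|$ for the Euclidean norm and $\circ$ for the entrywise product. All constants, including those in $\lesssim$, $\asymp$ and $O(\cdot)$, are universal.

### 2.2 Algorithm for degree-based detection

Put $v=\mu\circ(1-\mu)$. For independent $X,X'\sim P_\mu$ and $Y=(X-X')/\sqrt2$,
$$\mathbb E\,Y_iY_j=v_{ij}\quad(i\ne j),\qquad \mathbb E\,\frac12\sum_i\Big(\frac{X_i+X_i'}2-Y_i^2\Big)=\|\mu\|^2 .$$
Given a block of observations, split it into disjoint pairs, discarding any remainder. Averaging the two statistics over the pairs gives unbiased estimators $\hat v$ of $v$ and $\hat q$ of $\|\mu\|^2$.

On $[0,1/3]$ we have $\mu_e^2=g(v_e)$, where
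$$g(x)=\frac{1-\sqrt{1-4x}}2-x,\qquad g'(x)=\sum_{r\ge1}\binom{2r}{r}x^r,\qquad g''\ge2 .$$
Set $\delta=v^{(2)}-v^{(1)}$. Convexity of $g$ and $1-\mu_e^{(1)}-\mu_e^{(2)}\ge1/3$ give
$$\|\mu^{(2)}\|^2-\|\mu^{(1)}\|^2-\langle g'(v^{(1)}),\delta\rangle\ \ge\ \|\delta\|^2\ \ge\ \kappa^2D^2/9. \tag{1}$$
The left side is affine in the post-change means and covariances. This is what makes a short window useful.

We first construct a test that compares a reference sample of length $n$ with a window of length $m\le n$. Let
$$b=\lceil1500D^2\rceil,\qquad R=1+\lfloor n/(4b)\rfloor,\qquad \theta=4\rho(1-\rho)\le 8/9,$$
and define
$$\psi_1=\frac Nm,\qquad \psi_2=\frac1{\sqrt m}\Big(1+\frac1{\rho\sqrt N}+\frac N{\sqrt n}\Big),$$
$$\psi(m,n)=\min\{\psi_1,\psi_2\},\qquad \psi^+(m,n)=\min\{\psi_1,\psi_2+\theta^{2R}\}.$$

For $m<8$ the test never rejects. Otherwise, cut the window into halves $H_1,H_2$ and the reference sample into quarters $Q_1,\dots,Q_4$. Put $\hat\delta_a=\hat v(H_a)-\hat v(Q_a)$ for $a=1,2$. Compute $\hat v^{[1]}$ from $Q_3$, and $\hat v^{[2]},\dots,\hat v^{[R]}$ from disjoint blocks of length $b$ in $Q_4$. Set
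$$\hat w=\sum_{r=1}^R\binom{2r}{r}\hat v^{[1]}\circ\cdots\circ\hat v^{[r]},$$
$$T_1=\langle\hat\delta_1,\hat\delta_2\rangle,\qquad T_2=\hat q(H_1)-\hat q(Q_1)-\langle\hat w,\hat\delta_2\rangle .$$
The statistic $T_1$ is a split-sample covariance statistic of a standard kind (cf. Li and Chen, 2012). The statistic $T_2$ estimates the left side of (1). Take $T=T_1$ if $\psi^+=\psi_1$ and $T=T_2$ otherwise. The *window test* rejects when $T>C_1D^2\psi^+$.

> **Algorithm 1: Monitoring from degree sequences**
>
> **Input:** $X_1,X_2,\dots$, the bound $\rho$ and a level $\alpha\in(0,1)$.
>
> For $t=2,3,\dots$:
>
> 1. Set $L_t=\lceil4\log(t^3/\alpha)\rceil$ and $n_t=\lfloor t/(2L_t)\rfloor$.
> 2. Cut the first $L_tn_t$ observations into $L_t$ reference samples of length $n_t$.
> 3. For each $1\le m\le n_t$, cut the last $L_tm$ observations into $L_t$ windows of length $m$. Test the $j$th window against the $j$th reference sample.
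> 4. If, for some $m$, at least half of the tests reject, stop.
>
> **Output:** $\hat\tau=t$.

### 2.3 Theoretical guarantee and optimality

Our first result applies to all changes, whether offsetting or not.

**Theorem 1.** *There are universal constants $C_1,C$ with the following properties.*

*(a) The window test rejects with probability at most $1/8$ if $\kappa=0$, and at least $7/8$ if $\kappa^2\ge C\psi^+(m,n)$.*

*(b) If there is no change, then $\mathbb P(\hat\tau<\infty)\le\alpha$. Otherwise, let $L=L_{2\tau}$ and $n=\lfloor\tau/(2L)\rfloor$. If $m\le n$ and $\kappa^2\ge C\psi^+(m,n)$, then*
$$\mathbb P(\tau<\hat\tau\le\tau+Lm)\ge1-\alpha .$$

The converse covers every use of the degrees, even with knowledge of $\tau$.

**Theorem 2.** *There is a universal $c>0$ such that the following holds for $1\le m\le\tau$. Let $\Psi$ be a test based on $X_1,\dots,X_{\tau+m}$ that rejects with probability at most $1/4$ whenever there is no change. Then there is an offsetting change with $\mu^{(1)},\mu^{(2)}\in[\rho/4,\rho]^{\mathcal E}$ and*
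$$\kappa^2\ge c\min\{1,\psi(m,\tau)\}$$
*under which $\Psi$ rejects with probability less than $1/2$. In particular, every stopping rule with false alarm probability at most $1/4$ has $\mathbb P(\hat\tau>\tau+m)>1/2$ for some such change.*

Let $\kappa_*(m,\tau)$ be the infimum of all $\kappa_0$ for which some test of level $1/4$ has power at least $3/4$ against every change with $\kappa\ge\kappa_0$.

**Corollary 3.** *Let $m\le\tau$. Suppose that $\rho\le N^{-1/4}$, or $\tau\ge20b\log N$, or $m=\tau$. Then*
$$\kappa_*^2(m,\tau)\asymp\min\{1,\psi(m,\tau)\}.$$

For $\kappa$ below a small constant and $\tau\ge CN/\kappa^2$, solving for $m$ gives the rate in the abstract. Three consequences are worth recording.

- When $\tau\asymp N/\kappa^2$, or when expected degrees are bounded, the required window has order $N/\kappa^2$.
- When the term $N^2/\tau$ dominates and $\tau\gg N/\kappa^2$, the required window is inversely proportional to the length of the history. A trade-off between two sample sizes also occurs for discrete distributions (Bhattacharya and Valiant, 2015).
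- For fixed small $\kappa$ and a sufficiently long history, the required window has order $1+1/(N\rho^2)$. It is bounded exactly when $N\rho\gtrsim\sqrt N$.

In Theorem 1(b) we have $\psi(m,n)\lesssim L\,\psi(Lm,\tau)$. Hence, if $\rho\le N^{-1/4}$ or $n\ge 20b\log N$, Algorithm 1 is optimal up to a factor of order $\log(\tau/\alpha)$ in $\kappa^2$.

## 3 Comparison with edge-based detection

If all edges are observed and $m=\tau\ge2$, the squared minimax separation has order $\min\{1,1/(N\rho m)\}$ in our normalization (Ghoshdastidar et al., 2020, Theorem 4.1). For degrees, Corollary 3 gives $\min\{1,N/m\}$. In this problem, keeping only the degrees therefore divides the sample size by $N^2\rho$.

We can also compare the two schemes in each direction of change. Let $\mathcal I_\mu$ be the Fisher information matrix of $P_\mu$.

**Theorem 4.** *For every $\mu\in[\rho/4,\rho]^{\mathcal E}$ and $h\in\mathbb R^{\mathcal E}$,*
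$$h^\top\mathcal I_\mu h\ \asymp\ \frac{\|Bh\|^2}{D}+\frac{\|B(\mu\circ h)\|^2+\|h\|^2}{D^2}.$$

The lower bound uses only linear and quadratic statistics. Thus all higher moments together improve the information by at most a constant factor.

The edge information has order $\|h\|^2/\rho$. For known pre- and post-change laws, the optimal delay at a large average run length is asymptotically inversely proportional to their Kullback–Leibler divergence (Lorden, 1971). For small changes, the ratio of the two informations is therefore the delay efficiency of degrees relative to edges. Theorem 4 gives the following orders.

| Direction of change | Efficiency of degrees |
|---|---|
| Equal shifts in all edges incident to a set of nodes | $1$ |
| Shifts with independent random signs, on average | $1/N$ |
| Shifts preserving every degree's mean and variance to first order | $1/(N^2\rho)$ |

The first two rows quantify, for Bernoulli edges, the contrast that Chen, Okhrin and Wang (2021) observed in simulations. The third row is the worst possible order.

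## 4 Conclusion

Offsetting changes are detectable from degrees, at a cost governed by the density of the network and the length of its history. The optimal rate is attained with means and covariances alone.

Two gaps remain. When $\rho>N^{-1/4}$ and $m\ll\tau\lesssim(N\rho)^2\log N$, our upper bound contains the truncation term $\theta^{2R}$, and we do not know whether it is necessary. We have also not determined the sharp logarithmic cost of open-ended monitoring. The results assume independent binary edges and a known $\rho$, and the numerical constants have not been tuned for practice.

## 5 Proofs of the theoretical results

We begin with a variance bound.

**Lemma 5.** *Let $Y=B\zeta$, where the $\zeta_e$ are independent and centred, with second and fourth moments at most $\rho$. For symmetric $M$ and $w\in\mathbb R^{\mathcal E}$,*
$$\operatorname{Var}(Y^\top MY)\lesssim D^2\|M\|_F^2,\qquad \operatorname{Var}\Big(\sum_{i<j}w_{ij}Y_iY_j\Big)\le5D^2\|w\|^2 .$$
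*Consequently, for a block of length $\ell\ge2$,*
$$\|\operatorname{Cov}\hat v\|_{\rm op}\le15D^2/\ell,\qquad \operatorname{Var}\hat q\lesssim ND^2/\ell .$$

*Proof.* Separating the off-diagonal and diagonal terms of $\zeta^\top B^\top MB\zeta$ gives
$$\operatorname{Var}(Y^\top MY)\le 8D^2\|M\|_F^2+\rho\sum_{i<j}(M_{ii}+M_{jj}+2M_{ij})^2 .$$
This proves the first bound. Taking $M_{ii}=0$ and $M_{ij}=w_{ij}/2$ proves the second. Now use $\zeta=(A-A')/\sqrt2$ and $\lfloor\ell/2\rfloor\ge\ell/3$. For $\hat q$, take $M=I$ and note that $\operatorname{Var}(\sum_iX_i)\le 2ND$. □

*Proof of Theorem 1.* (a) Since $\psi^+\ge1/m$ and $\kappa\le1$, we may assume $m\ge8$. By Lemma 5, the $\hat\delta_a$ are independent with mean $\delta$ and covariance of operator norm $O(D^2/m)$. Hence
$$\big\|T_1-\|\delta\|^2\big\|_{L^2}\lesssim ND^2/m+D\|\delta\|/\sqrt m. \tag{2}$$

For random vectors in $\mathbb R^{\mathcal E}$, define the norm
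$$[U]=\big(\|\mathbb EU\|_\infty^2+\|\operatorname{Cov}U\|_{\rm op}\big)^{1/2}.$$
It satisfies $\mathbb E\|U\|^2\le N^2[U]^2$. If $U,U'$ are independent with means $u,u'$ and covariances $S,S'$, then
$$\operatorname{Cov}(U\circ U')=S\circ S'+S\circ (u'u'^\top)+(uu^\top)\circ S'.$$
The matrix $S\circ S'$ is a principal submatrix of $S\otimes S'$, and $S\circ(u'u'^\top)=\operatorname{diag}(u')S\operatorname{diag}(u')$. Therefore $[U\circ U']\le[U][U']$.

Lemma 5 gives $[\hat v^{[1]}]\lesssim\rho+D/\sqrt n$. For $r\ge2$ it gives $[\hat v^{[r]}]^2\le(2/9)^2+1/100<1/16$. Since $\binom{2r}r\le4^r$, summing a geometric series yields
$$[\hat w]\lesssim\rho+D/\sqrt n .$$
Moreover,
$$\|\mathbb E\hat w-g'(v^{(1)})\|\le N\sum_{r>R}\theta^r\lesssim D\theta^R .$$

Let $\Lambda$ be the left side of (1). Then $T_2-\Lambda$ equals the difference of the two errors of $\hat q$, minus
$$\langle\hat w,\hat\delta_2-\delta\rangle+\langle\hat w-\mathbb E\hat w,\delta\rangle+\langle\mathbb E\hat w-g'(v^{(1)}),\delta\rangle .$$
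As $\hat w$ is independent of $\hat\delta_2$,
$$\|T_2-\Lambda\|_{L^2}\lesssim D\sqrt{\frac Nm}+\frac{ND}{\sqrt m}\Big(\rho+\frac D{\sqrt n}\Big)+D\|\delta\|\Big(\frac1N+\frac1{\sqrt n}+\theta^R\Big). \tag{3}$$
The first two terms sum to $D^2\psi_2$. The test uses $T_2$ only when $\psi_2<\psi_1$. This forces $m\le N^2$, so that $N^{-1}+n^{-1/2}\le2m^{-1/2}\le2\sqrt{\psi_2}$.

Put $x=D^2\psi^+$. By (2) and (3), $T$ is within $C'(x+\|\delta\|\sqrt x)$, in $L^2$, of a deterministic number. By (1), this number is at least $\|\delta\|^2\ge\kappa^2D^2/9$, and it is zero if $\kappa=0$. Chebyshev's inequality proves (a) with $C_1=3C'$ and $C$ sufficiently large.

(b) For fixed $t$ and $m$, the $L_t$ tests use disjoint observations. If each errs with probability at most $1/8$, Hoeffding's inequality bounds the probability that at least half err by $e^{-L_t/4}\le\alpha/t^3$. The false alarm probability is thus at most $\alpha\sum_{t\ge2}t^{-2}<2\alpha/3$.

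At $t=\tau+Lm\le2\tau$ we have $L_t\le L$ and $n_t\ge n$. All reference samples precede the change, and all windows of length $m$ follow it. Since $\psi^+$ is nonincreasing in its second argument, part (a) applies. The probability of not having stopped by time $t$ is at most $\alpha/t^3\le\alpha/8$. □

Theorems 2 and 4 rest on the following lemma. For a matrix $K$, we write $\operatorname{diag}K$ for the vector of its diagonal entries.

**Lemma 6.** *Let $\mu\in[\rho/4,\rho]^{\mathcal E}$ and $\mathbb E_\mu f(X)^2\le1$, and put $F(\nu)=\mathbb E_\nu f(X)$. There are $\xi,\beta\in\mathbb R^N$ and $r\in\mathbb R^{\mathcal E}$ such that*
$$\nabla F(\mu)=B^\top\xi-\mu\circ (B^\top\beta)+r,\qquad \|\xi\|\lesssim D^{-1/2},\quad\|\beta\|+\|r\|\lesssim D^{-1}. \tag{4}$$
*Suppose also that $K$ is symmetric and $BK=0$, with off-diagonal entries $O(1/N)$ for adjacent edges and $O(1/N^2)$ for disjoint edges. Then, with the same $\beta$,*
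$$\operatorname{tr}\{K\nabla^2F(\mu)\}=-\langle\beta,B\operatorname{diag}K\rangle+O(1/\rho). \tag{5}$$

*Proof.* The polynomial $F$ is affine in each coordinate. For $S\subseteq\mathcal E$, its mixed derivative at $\mu$ is
$$a_S=\mathbb E_\mu\Big[f(X)\prod_{e\in S}\frac{A_e-\mu_e}{v_e}\Big].$$
Parseval's identity gives $\sum_Sa_S^2\prod_{e\in S}v_e\le1$, and $v_e\ge\rho/6$.

Let $i,j,k,l,u$ be uniformly random distinct nodes, and write $\|\cdot\|_*$ for the $L^2$ norm over their choice. If $S$ is a fixed pattern of $q$ edges covering $p$ of these nodes, Parseval's identity implies
$$\|a_S\|_*\lesssim N^{-p/2}\rho^{-q/2}. \tag{6}$$
Put $\epsilon=1/(N^2\rho)$, and write $x\approx y$ if $\|x-y\|_*\lesssim\epsilon$. In particular, $a_S\approx0$ when $S$ consists of two disjoint edges.

*Step 1: the switching identity.* The matchings $M_+=\{ij,kl\}$ and $M_-=\{ik,jl\}$ contribute the same degrees. Setting the coordinates of $\nu$ to one on $M_+$ and zero on $M_-$ therefore gives the same value of $F$ as the opposite assignment. This holds for all values of the other coordinates, so it also holds for $\partial_{iu}F$. Expanding about $\mu$ gives the exact identities
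$$\sum_{S\subseteq M_+\cup M_-}c_S\,a_S=0,\qquad \sum_{S\subseteq M_+\cup M_-}c_S\,a_{S\cup\{iu\}}=0, \tag{7}$$
where
$$c_S=\prod_{e\in S\cap M_+}(1-\mu_e)\prod_{e\in S\cap M_-}(-\mu_e)-\prod_{e\in S\cap M_+}(-\mu_e)\prod_{e\in S\cap M_-}(1-\mu_e).$$
Thus $c_\emptyset=0$ and $c_{\{e\}}=\pm1$ for $e\in M_\pm$. For $e\in M_+$ and $e'\in M_-$, we have $c_{\{e,e'\}}=\mu_e-\mu_{e'}$.

*Step 2: second derivatives.* Apply (6) to the second identity in (7). All nonzero terms except those with $S=\{ij\}$ or $S=\{ik\}$ are covered by the following table.

| $S$ | Bound on $\lvert c_S\rvert$ | $(p,q)$ for $S\cup\{iu\}$ | Bound on the term, up to a constant |
|---|---|---|---|
| $\{kl\}$ or $\{jl\}$ | $1$ | $(4,2)$ | $\epsilon$ |
| $M_+$ or $M_-$ | $2$ | $(5,3)$ | $\epsilon D^{-1/2}$ |
| two adjacent edges | $\rho$ | $(4,3)$ or $(5,3)$ | $\epsilon\rho^{1/2}$ |
| three edges | $2\rho$ | $(5,4)$ | $\epsilon N^{-1/2}$ |
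| four edges | $2\rho^2$ | $(5,5)$ | $\epsilon(\rho/N)^{1/2}$ |

Hence $a_{\{iu,ij\}}\approx a_{\{iu,ik\}}$. Using this twice, with relabelled nodes, gives $a_{\{ij,ik\}}\approx a_{\{il,iu\}}$.

Let $\beta_i$ be the average of $a_{\{e,e'\}}$ over all pairs of distinct edges at $i$. Take the conditional expectation of the last relation given $(i,j,k)$. The resulting average differs from $\beta_i$ only by excluding $j$ and $k$. The excluded terms have total weight $O(1/N)$, so by Jensen's inequality the difference has norm $O(N^{-1}\|a_{\{ij,ik\}}\|_*)=O(\epsilon)$. Therefore
$$a_{\{ij,ik\}}\approx\beta_i,\qquad\|\beta\|^2\le N\|a_{\{ij,ik\}}\|_*^2\lesssim D^{-2}. \tag{8}$$

In $\operatorname{tr}(K\nabla^2F)=\sum_{e\ne e'}K_{ee'}a_{\{e,e'\}}$, replace $a_{\{e,e'\}}$ by $\beta_i$ when the edges meet at $i$, and by zero when they are disjoint. The total error is at most a constant times
$$N^3\cdot N^{-1}\epsilon+N^4\cdot N^{-2}\epsilon=2/\rho .$$
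Since $BK=0$, the sum of $K_{ee'}$ over ordered pairs of distinct edges at $i$ equals $-(B\operatorname{diag}K)_i$. This proves (5).

*Step 3: first derivatives.* In the first identity of (7), the terms with $S=M_\pm$ or $|S|\ge3$ are $\approx0$ by (6). Substitute (8) for the four adjacent pairs, and set $z_{ij}=a_{\{ij\}}+\mu_{ij}(\beta_i+\beta_j)$. The identity becomes
$$z_{ij}\approx z_{ik}+z_{jl}-z_{kl}.$$
By (6) and (8), $\|z_{ij}\|_*\lesssim N^{-1}\rho^{-1/2}$.

Let $\bar z_i$ be the average of $z$ over edges at $i$, and let $\bar z$ be its overall average. Averaging over $(k,l)$ gives $z_{ij}\approx\bar z_i+\bar z_j-\bar z$, because excluding $i$ and $j$ costs $O(N^{-1}\|z_{ij}\|_*)=O(\epsilon)$. Put $\xi_i=\bar z_i-\bar z/2$ and $r_{ij}=z_{ij}-\xi_i-\xi_j$. Then $\|\xi\|^2\lesssim N\|z_{ij}\|_*^2\lesssim1/D$ and $\|r\|\lesssim N\epsilon=1/D$, which proves (4). □

*Proof of Theorem 4.* By duality, $h^\top\mathcal I_\mu h$ is the supremum of $\langle h,\nabla F(\mu)\rangle^2$ over $\mathbb E_\mu f^2\le1$. The upper bound follows from (4) and the Cauchy–Schwarz inequality.

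Conversely, $h^\top\mathcal I_\mu h\ge\langle h,\nabla F(\mu)\rangle^2/\operatorname{Var}_\mu f$ for every nonconstant $f$. Taking $f=\langle Bh,X\rangle$ gives the lower bound $\|Bh\|^2/(2D)$.

Let $M$ be the derivative of $\operatorname{Cov}_\mu X$ in the direction $h$. Taking $f=(X-B\mu)^\top M(X-B\mu)$ and using Lemma 5 gives $h^\top\mathcal I_\mu h\gtrsim\|M\|_F^2/D^2$. The off-diagonal entries of $M$ are $(1-2\mu_{ij})h_{ij}$, and its diagonal is $Bh-2B(\mu\circ h)$. Since $1-2\mu_{ij}\ge1/3$ and $D\ge1$, the two bounds together prove the claim. □

*Proof of Theorem 2.* We construct two priors on offsetting changes, indexed by $s\in[0,1/32]$. Both use a vector $W$ of independent uniform variables on $[-1,1]$. With $\omega_e=(1-W_e^2)/2$, integration by parts gives
$$\mathbb E[W_eH(W)]=\mathbb E[\omega_e\,\partial_eH(W)],\qquad\mathbb E\omega_e=1/3. \tag{9}$$
If $\Pi$ is an orthogonal projection of rank $p\ge64$, then $\|\Pi W\|^2$ has mean $p/3$ and variance at most $2p/9$. Hence
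$$\mathbb P(\|\Pi W\|^2\ge p/6)\ge7/8. \tag{10}$$

*First prior: a fixed baseline.* Choose disjoint node sets $V_a$, $a\in\mathbb Z/4$, of size $d=\lfloor N/4\rfloor$, with union $V$. Let $\sigma\in\mathbb R^{\mathcal E}$ equal $(-1)^a$ on the block $V_a\times V_{a+1}$ and zero outside these four blocks. Let $\Pi$ project onto the vectors supported on the blocks with zero row and column sums in each block. On each block, $\Pi=(I-J/d)^{\otimes2}$, where $J$ is the all-ones matrix. Thus, for every $h$,
$$B\sigma=0,\quad\Pi\sigma=0,\quad B\Pi=0,\quad B(\sigma\circ\Pi h)=0,\quad\|\Pi h\|_\infty\le4\|h\|_\infty .$$

Put $\lambda=\min\{1,\rho\sqrt N\}$ and $\gamma_0=(1-1/d)^2/3$. Take $\gamma=\gamma_0$ if $\lambda=1$, and $\gamma=0$ otherwise. Define
$$\mu(s)=\rho\{\tfrac12+y(s)\sigma+s\Pi W\},\qquad y(s)=(1/64-\gamma s^2)^{1/2}\ge1/9 .$$
We use $\mu^{(1)}=\mu(0)$ and $\mu^{(2)}=\mu(s)$. These lie in $[\rho/4,3\rho/4]^{\mathcal E}$, the change is offsetting, and its norm is at least $\rho s\|\Pi W\|$. By (10), $\kappa\gtrsim s$ with probability at least $7/8$. When $\gamma=\gamma_0$, the decrease of $y$ compensates for the effect of $W$ on the degree variances.

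Let $\Phi(\mu)$ be the rejection probability when the baseline is $\mu(0)$ and the post-change parameter is $\mu$. By (9),
$$\frac{d}{ds}\mathbb E\Phi(\mu(s))=s\,\mathbb E(\mathcal L\Phi)(\mu(s)),\qquad \mathcal L=\rho^2\operatorname{tr}(K\nabla^2)-\frac{\gamma\rho}{y(s)}\langle\sigma,\nabla\rangle, \tag{11}$$
where $K=\Pi\operatorname{diag}(\omega)\Pi$. The matrix $K$ vanishes across blocks. Within each block, its entries are bounded in absolute value by those of $(I+3J/d)^{\otimes2}$. It therefore satisfies the conditions of Lemma 6, and $0\preceq K\preceq\Pi$.

Fix $W$ and $s$, and write $\mu=\mu(s)$. The functions $Z=\mathcal LP_\mu/P_\mu$ and $U=\nabla\log P_\mu$ are centred under $P_\mu$. The product rule gives
$$\frac{\mathcal LP_\mu^{\otimes m}}{P_\mu^{\otimes m}}=\sum_tZ(X_t)+\rho^2\sum_{t\ne t'}U(X_t)^\top KU(X_{t'}),$$
where the sums run over the post-change observations. Since $0\le\Psi\le1$ and $\operatorname{tr}(K\mathcal I_\mu K\mathcal I_\mu)\le\|\Pi\mathcal I_\mu\Pi\|_F^2$,
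$$|\mathcal L\Phi|\le\sqrt m\,\|Z\|_{L^2(P_\mu)}+\sqrt2\,m\rho^2\|\Pi\mathcal I_\mu\Pi\|_F. \tag{12}$$

To bound the first term, put $k=B\operatorname{diag}K$ and note that $B(\mu\circ\sigma)=2d\rho\,y(s)\mathbf 1_V$. Whenever $\mathbb E_\mu f^2\le1$, equations (4) and (5) give
$$\mathbb E_\mu[fZ]=\mathcal LF=\rho^2\langle\beta,\,2d\gamma\mathbf 1_V-k\rangle+O(\rho+\gamma).$$
Taking the supremum over $f$ yields
$$\|Z\|_{L^2(P_\mu)}\lesssim\frac{\rho^2}{D}\|2d\gamma\mathbf 1_V-k\|+\rho+\gamma .$$
If $\gamma=0$, this is $O(\rho\sqrt N)$, because $0\le k_i\le N$. If $\gamma=\gamma_0$, then $\mathbb Ek=2d\gamma\mathbf 1_V$. Also,
$$k_i=\sum_{e'}\omega_{e'}\sum_{e\ni i}\Pi_{ee'}^2$$
is a sum of independent variables whose coefficients lie in $[0,1]$ and total at most $2d$. Hence $\operatorname{Var}k_i\le2d$ and $\mathbb E\|k-\mathbb Ek\|\le N$. In both cases, $\mathbb E\|Z\|_{L^2(P_\mu)}\lesssim\lambda$.

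For the second term of (12), define $Gh=\rho sB(\Pi W\circ\Pi h)$. This map has rank at most $N$, and $\|G\|_{\rm op}^2\le32N\rho^2s^2$. We have $B\Pi h=0$ and $B(\mu\circ\Pi h)=Gh$, so Theorem 4 gives $\Pi\mathcal I_\mu\Pi\preceq CD^{-2}(\Pi+G^\top G)$. Therefore
$$\rho^2\|\Pi\mathcal I_\mu\Pi\|_F\lesssim\frac1N+\frac{\rho^2s^2}{\sqrt N}\le\frac1N+\lambda^2s^2 .$$
Integrating (11), the average rejection probability is at most
$$\tfrac14+C\{s^2\lambda\sqrt m+s^2m/N+s^4\lambda^2m\}. \tag{13}$$

*Second prior: a random baseline.* Form $\lfloor N/3\rfloor$ disjoint triples of nodes, and label each triple by $\mathbb Z/3$. Give each unordered pair $p$ of triples a phase $\phi_p$. Between the nodes labelled $x$ and $x'$ in these two triples, use the edge probability
$$\frac\rho2+\frac\rho4\cos\Big(\phi_p+\frac{2\pi(x+x')}3\Big).$$
All other probabilities are $\rho/2$. Call the resulting vector $\nu(\phi)$.

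Both $B\nu(\phi)$ and $B(\nu(\phi)\circ\nu(\phi))$ are constant in $\phi$. Every tangent vector $h$ thus satisfies $Bh=B(\nu\circ h)=0$. The vectors $\partial_{\phi_p}\nu$ have disjoint supports and norm at most $\rho$. By Theorem 4, the Fisher information matrix for $\phi$ has operator norm $O(N^{-2})$.

Draw $\phi$ uniformly on the torus, independently of $W$, and set $\phi'=\phi+sW$. Use $\mu^{(1)}=\nu(\phi)$ and $\mu^{(2)}=\nu(\phi')$. Then
$$\|\mu^{(2)}-\mu^{(1)}\|^2=\frac{9\rho^2}{8}\sum_p\sin^2(sW_p/2)\gtrsim\rho^2s^2\|W\|^2 .$$
There are at least $\binom{12}2\ge64$ phases, so (10) again gives $\kappa\gtrsim s$ with probability at least $7/8$.

Let $\Phi(\phi,\phi')$ be the rejection probability. Apply (9), and then integrate by parts in the uniform variable $\phi$:
$$\frac d{ds}\mathbb E\Phi(\phi,\phi+sW)=s\,\mathbb E\sum_p\omega_p\,\partial^2_{\phi_p'}\Phi=-s\,\mathbb E\sum_p\omega_p\,\partial_{\phi_p}\partial_{\phi'_p}\Phi .$$
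Given $\phi$ and $W$, the last sum equals $\mathbb E[\Psi\,U^\top\operatorname{diag}(\omega)U']$, where $U$ and $U'$ are now the scores of the two samples. They are independent and centred, have dimension at most $N^2$, and have covariances of operator norm $O(\tau/N^2)$ and $O(m/N^2)$. By the Cauchy–Schwarz inequality, the sum is $O(\sqrt{\tau m}/N)$. At $s=0$ there is no change, so the average rejection probability is at most
$$\tfrac14+Cs^2\sqrt{\tau m}/N. \tag{14}$$

*Combining the priors.* Put $r_1=\min\{N/m,\ 1/(\lambda\sqrt m)\}$ and $r_2=N/\sqrt{\tau m}$. Then $\psi(m,\tau)\le2r_1+r_2$. Use the first prior if $r_1\ge r_2$ and the second otherwise, with $s^2=c'\min\{1,\max(r_1,r_2)\}$. For sufficiently small $c'$, (13) or (14) bounds the average rejection probability by $3/8$. The event $\kappa\gtrsim s$ has prior probability at least $7/8$, so it contains a change with rejection probability at most $3/7$. For a stopping rule, take $\Psi=\mathbf 1\{\hat\tau\le\tau+m\}$. □

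*Proof of Corollary 3.* Clearly $\kappa_*\le1$. By Theorems 1(a) and 2, it suffices to show that $\psi^+\lesssim\psi$ with $n=\tau$. If $m=\tau$ or $m\ge N^2$, then $\psi_1\le\psi_2$ and $\psi^+=\psi$. Otherwise $\psi_2\ge1/N$, and we show that $\theta^{2R}\lesssim\psi_2$.

If $\tau\ge20b\log N$, then $R\ge5\log N$ and $\theta^{2R}\le1/N$. If $\rho\le N^{-1/4}$ and $R\ge2$, then $\theta^{2R}\le(4\rho)^4\le256/N$. Finally, if $\rho\le N^{-1/4}$ and $R=1$, then $\tau\lesssim D^2$, and so
$$\psi_2\ge N/\tau\gtrsim1/(N\rho^2)\ge\rho^2\gtrsim\theta^2 .$$
This covers all cases. □
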